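# Fundamental Limits of Invisible Flow Fingerprinting over Lossy M/M/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice delays packets in $m$ out of $M$ independent Poisson flows of equal rate so that Bob can recognize those flows behind parallel $M/M/1$ queues. Willie sees all $M$ flows, does not know which were chosen, and must not notice. Soltani, Goeckel, Towsley, and Houmansadr showed that $m=o(\min\{\sqrt M,e^{RT}\})$ flows can be traced in time $T$ for every $R$ below $C_0$, the timing capacity of the queue at its packet rate. They left packet drops open.

We allow independent drops before the queue and Poisson interference that Bob cannot separate, and we let Bob record each departure independently with probability $s$. We identify the largest constant $C$ that can replace $C_0$. The converse covers all schemes that leave the unchosen flows alone, provided $M\le m^2e^{o(T)}$. If packets are lost only after the queue and there is no interference, then $C/C_0=\Theta\big(s(s+\sqrt{1-\rho})\big)$, uniformly in $s$ and the load $\rho<1$. A congested queue therefore makes the penalty quadratic in $s$. With drops or interference at the input, we find the order of $C/C_0$ up to factors depending only on one input parameter, and the powers vary continuously with that parameter. If both ends keep a fraction $s$ of the packets, $C/C_0$ is at most $e^{-\Omega(1/s)}$ in the heavy-traffic limit.

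**Keywords:** flow fingerprinting, covert communication, timing channels, packet loss, heavy traffic.

## I. Introduction

Encryption hides what packets carry but not when they are sent. An observer at the entrance of an anonymity network can imprint a pattern on the timing of a flow, and a partner at the exit can search for it. The partner seldom has a perfect view: packets are dropped, monitors sample their links, and flows share encrypted connections.

These impairments have been studied for particular schemes. Murdoch and Zieliński [2] show that traffic analysis can succeed on sampled data. Gong, Rodrigues, and Kiyavash [3] design flow watermarks that survive deletions and insertions. On the theoretical side, Anantharam and Verdú [4] prove that an exponential server of rate $\mu$ carries $\lambda\log(\mu/\lambda)$ nats per second at packet rate $\lambda$. Sundaresan and Verdú [5] express information rates of queues through a point-process filter, and treat several modified queues by bounds and simulation. Feng, Gong, and Zhang [6] obtain exact finite-horizon results for a queue that loses no packets.

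Soltani et al. [1] connect this theory to provably invisible fingerprinting. For queues without interference, they trace $o(\min\{\sqrt M,e^{RT}\})$ of $M$ flows for any $R<\lambda\log(\mu/\lambda)$. Packet drops are the first case in their list of future work.

We ask how much of that exponent any invisible scheme can keep when packets go missing. The erasure channel suggests that seeing a fraction $s$ of the packets retains a fraction $s$ of the exponent. For a congested queue this is false. The input affects the departures only through the idle periods, and once packets are missing, Bob cannot locate those periods by counting.

Let $\rho$ be the load, $C_0$ the lossless exponent at that load, and $p$ the squared correlation between a Poisson flow's packet count and the arrival count at its queue. For independent losses and identical exponential servers, our contributions are:

- We show that the best exponent is the information rate $C$ of the path under Poisson input (Theorem 1). The converse assumes that Alice alters only the flows to be traced and that $M$ exceeds $m^2$ by at most a small exponential factor.
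- We prove that, up to factors depending only on $p$,
$$\frac{C}{C_0}\asymp s(1-\rho)^{\gamma-1}+s^{1/(2-\gamma)},\qquad \gamma=\frac{\pi}{\arccos(-p/2)},$$
for all $s$ and all stable loads (Theorem 2). For $p=1$ this is $s\sqrt{1-\rho}+s^2$.
- We prove that $C/C_0\le4(1-\rho)+Ke^{-k/(p+s)}$ with absolute constants. For $p=s$ and $\rho\to1$, a lower bound matches this up to a logarithmic factor in the exponent (Theorem 3).

Theorem 1 uses the two-phase construction of [1] and the filtering viewpoint of [5]. The main work is in Theorems 2 and 3, which rest on two copies of the queue driven by the same flow. For $p=1$ this is the fork–join system of Flatto and Hahn [7], in which both queues are empty with probability $(1-\rho)^{3/2}$. Our use of conjugate arguments in a generating function follows the boundary value method [8], applied here to a nonlinear filter. The number $\gamma$ is the familiar exponent of a planar walk in a wedge [9]. Our coarse-graining step was suggested by work on disordered pinning [10], where a similar exponentially small scale occurs.

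Section II gives the model. Section III identifies the exponent, and Sections IV and V estimate it. Sections VI–VIII contain the discussion, future work, and conclusion.

## II. System Model, Definitions, and Metrics

### A. System Model

Alice receives $M$ independent Poisson flows of rate $\lambda$ during $[0,T]$. The set $\mathcal F$ of *targets* is a uniformly random $m$-subset, independent of the traffic. Alice and Bob know $\mathcal F$ and share a secret key of any length. Alice starts with empty buffers and may delay target packets causally, preserving their order. She forwards the other flows unchanged and has no feedback from the network. Willie knows the scheme, but not $\mathcal F$ or the key, and sees all $M$ flows as they leave Alice.

Each target crosses its own independent copy of the following path.

1. Each packet survives independently with probability $a\in(0,1]$.
2. The survivors join a FIFO queue with exponential service of rate $\mu$. The queue also receives independent Poisson interference of rate $\lambda'\ge0$.
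3. Bob records each departure in $[0,T]$ independently with probability $s\in(0,1]$. The record contains only times, so he cannot separate the target from the interference.

Bob receives the $m$ records in uniformly random order and must name the target behind each one. Put
$$\Lambda=a\lambda+\lambda',\quad \rho=\frac\Lambda\mu<1,\quad \delta=1-\rho,\quad p=\frac{a^2\lambda}{\Lambda},\quad C_0=\Lambda\log\frac\mu\Lambda. \tag{1}$$
Without interference, $p=a$. Without input drops, $p$ is the target's share of the queue's traffic.

We write $Q(t)$ for the queue length. It starts in equilibrium, $\mathbb P(Q(0)=i)=\delta\rho^i$, independently of everything else. Services are generated by a rate-$\mu$ Poisson process whose points are wasted when the queue is empty.

The case $a=s=1$, $\lambda'=0$ is Setting 2 of [1]. For $\lambda'>0$ our model differs from Setting 1 of [1], where Bob sees the target's packets separately.

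### B. Definitions

Logarithms are natural. All path parameters are fixed as $T\to\infty$.

**Definition 1 (Invisibility).** A scheme is *invisible* if the total variation distance between the laws of Willie's observations with and without fingerprinting tends to zero. Equivalently, his least error probability under equal priors tends to $1/2$.

**Definition 2 (Reliability).** A scheme is *reliable* if the probability of misidentifying a record tends to zero, uniformly over the records.

**Definition 3 (Tracing exponent).** Run one path in steady state on the whole time axis, with a rate-$\lambda$ Poisson input $X$ and record $Y$. Let $U_t$ be the probability that $Q(t)>0$ given $X$ and $Y$ on $(-\infty,t]$. Define
$$C=s\mu\,\mathbb E\varphi(U_0),\qquad \varphi(u)=u\log(u/\rho)-u+\rho. \tag{2}$$

If $p=s=1$, the past determines $Q(0)$, and $C=C_0$.

We use standard facts about intensities, likelihoods, and filters from [11]. By Burke's theorem and thinning, the steady-state record has the law $\mathcal P$ of a Poisson process of rate $s\Lambda$. For a fixed input $x$ on $[0,T]$, let $W_x$ be the law of the record, and let $u_t=\mathbb P_x(Q(t)>0\mid Y\text{ on }[0,t])$. The record has intensity $s\mu u_{t-}$. Hence
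$$\imath(x;Y):=\log\frac{dW_x}{d\mathcal P}(Y)=s\mu\int_0^T\!\varphi(u_t)\,dt+\int_0^T\!\log\frac{u_{t-}}\rho\,(dY_t-s\mu u_t\,dt), \tag{3}$$
$$d(x):=\mathcal D(W_x\|\mathcal P)=s\mu\,\mathbb E_x\!\int_0^T\!\varphi(u_t)\,dt\le BT, \tag{4}$$
where $B=s\mu\max_{[0,1]}\varphi$. These formulas also hold on a subinterval, conditionally on information available at its start.

For Poisson input,
$$\imath(X;Y)/T\to C\quad\text{in }L^1. \tag{5}$$
Indeed, the last term of (3) is a martingale with variance $O(T)$, since $u\log^2(u/\rho)$ is bounded. Stationarity and martingale convergence give $\mathbb E|u_t-U_t|\to0$. The ergodic theorem applied to $\varphi(U_t)$ then gives (5).

## III. The Exact Exponent: Alice Fingerprints a Subset of the Flows

**Theorem 1.** *Consider the model of Section II.*

*(a) If $R<C$, $m\le e^{RT}$, and $m=o(\sqrt M)$, there is an invisible and reliable scheme.*

*(b) For each $R>C$ there is $\kappa>0$, depending on $R$ and the path, such that no scheme with $m\ge e^{RT}$ and $M\le m^2e^{\kappa T}$ is both invisible and reliable. This holds even if Bob is told all of Alice's release times.*

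**Proof. Construction:** Fix $\psi\in(0,1)$ and $\epsilon>0$ with $R+\epsilon<(1-\psi)C$, and let $T_1=\psi T$. Choose $\omega\to\infty$ so slowly that $\omega=o(\sqrt T)$ and $m^2e^{\omega^2}/M\to0$. Put $\Delta=\omega\sqrt{\lambda/T_1}$. The key assigns each target an independent rate-$\lambda$ Poisson codeword on $(T_1,T]$.

- In $[0,T_1]$, Alice stretches the time axis of each target by the factor $\lambda/(\lambda-\Delta)$ and buffers the excess packets.
- In $(T_1,T]$, she releases a packet at each point of the codeword. If the buffer ever becomes empty, she forwards that flow unchanged from then on.

Bob evaluates (3) on the second phase. He names a target if its codeword is the only one with $\imath>\log m+\epsilon T$.

**Analysis:** (*Invisibility*) In the second phase, Alice switches between two rate-$\lambda$ Poisson processes at a stopping time. Her output has constant intensity $\lambda$, so it is Poisson and independent of the first phase. In the first phase it is Poisson of rate $\lambda-\Delta$.

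The likelihood ratio of one target therefore has second moment $e^{\Delta^2T_1/\lambda}=e^{\omega^2}$ under the null hypothesis. If $\mathcal F'$ is an independent copy of $\mathcal F$, Willie's chi-square divergence satisfies
$$1+\chi^2=\mathbb E\,e^{\omega^2|\mathcal F\cap\mathcal F'|}\le\Big(1+\frac mM\big(e^{\omega^2}-1\big)\Big)^m\to1 .$$

(*Reliability*) The backlog at $T_1$ is Poisson with mean $\omega\sqrt{\lambda T_1}$. By Doob's inequality its later fluctuations are $O(\sqrt T)$ in probability. Thus the buffer empties with probability $o(1)$, and we may analyze the path with the codeword itself as input.

Suppose first that $Q(T_1)$ is in equilibrium. The true codeword passes the threshold with probability tending to one, by (5). Any other codeword $X'$ is independent of $Y\sim\mathcal P$, so $\mathbb Ee^{\imath(X';Y)}\le1$. Some wrong codeword therefore passes with probability at most $e^{-\epsilon T}$.

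Every state has positive equilibrium probability, so the error also vanishes for each fixed value of $Q(T_1)$. The actual $Q(T_1)$ is independent of the codebook and stochastically smaller than equilibrium. This proves (a).

(*Number of flows*) For (b), we show that inputs carrying more than the Poisson amount of information are rare enough for Willie to count them. Fix $\epsilon>0$ with $C+(4+B)\epsilon<R$.

Let $d_L(x,i)$ be the divergence (4) on an interval of length $L$ with initial state $i$. For Poisson input,
$$\mathbb E\,d_L(X,Q(0))=I(X,Q(0);Y)\le I(X;Y)+H(Q(0)).$$
By (5), this is at most $(C+\epsilon)L$ for some large $L$, which we fix. Let $x_j$ be the part of $x$ in $(jL,(j+1)L]$, and put $D=\sum_{j<\lfloor T/L\rfloor}d_L(x_j,Q(jL))$. Since $\varphi$ is convex, revealing the states $Q(jL)$ can only increase (4). Hence, for every $x$,
$$d(x)\le\mathbb E_xD+BL. \tag{6}$$

Under Poisson input, the chain $Q(jL)$ is geometrically ergodic, with Lyapunov function $\rho^{-i/2}$. Its visits to zero cut the bounded summands of $D$ into an initial segment and i.i.d. cycles, whose lengths have exponential moments. Cramér's bound gives a $\kappa>0$ such that, for large $T$,
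$$\mathbb P\big(D>(C+2\epsilon)T\big)\le e^{-2\kappa T}.$$

Call $x$ *atypical* if $d(x)>(C+4\epsilon)T$. Since $D\le BT$, (6) shows that for large $T$ an atypical $x$ has $\mathbb P_x(D>(C+2\epsilon)T)\ge\epsilon/B$. A Poisson flow is thus atypical with probability $q\le(B/\epsilon)e^{-2\kappa T}$. In particular, $Mq=o(m^2)$.

Willie raises an alarm if more than $Mq+\epsilon m/2$ flows are atypical. By Chebyshev's inequality his false alarm probability vanishes. Likewise, when Alice fingerprints, the untouched flows contribute $Mq+o(m)$ atypical flows in probability. Invisibility therefore requires that, with probability tending to one, at most $\epsilon m$ targets are atypical. The released targets $X_i$ then satisfy
$$\sum_{i\in\mathcal F}\mathbb E\,d(X_i)\le mT\big(C+(4+B)\epsilon+o(1)\big).$$

Give Bob everything Alice knows. Comparison with the product law $\mathcal P^m$ shows that the left side bounds the mutual information between the records and their unknown order. Let $\zeta$ bound the error probability per record. Applying Fano's inequality to each record, and using $\log m!\ge m\log m-m$, gives
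$$(1-\zeta)\log m\le T\big(C+(4+B)\epsilon+o(1)\big)+2 .$$
Since $\log m\ge RT$, $\zeta$ cannot tend to zero. ∎

## IV. Scenario 1: Fixed Input Impairment, Arbitrary Load and Sampling

Define $\gamma(c)=\pi/\arccos(-c/2)$. On $[0,5/4]$ this function is decreasing and 1-Lipschitz, with values in $[4/3,2]$ and $\gamma(0)=2$. Write
$$\gamma=\gamma(p),\qquad \alpha=2-\gamma\in[p/3,1/2].$$
From now on, $k,K$ denote positive absolute constants, and $k_p,K_p$ denote positive constants depending only on $p$. They may change from line to line.

**Theorem 2.** *For every path of Section II,*
$$k_p\big(s\delta^{\gamma-1}+s^{1/\alpha}\big)\le\frac C{C_0}\le K_p\big(s\delta^{\gamma-1}+s^{1/\alpha}\big). \tag{7}$$
*In particular, if $a=1$ and $\lambda'=0$, then with absolute implied constants,*
$$C=\Theta\Big(s\big(s+\sqrt{1-\lambda/\mu}\,\big)\,\lambda\log\frac\mu\lambda\Big).$$

**Proof.** Rescale time so that $\mu=1$. Then $\rho\delta\le C_0\le\delta$.

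**Construction:** Let $V=1-U_0$ be the posterior probability that the queue is idle. Then $\mathbb EV=\delta$. Put $v=\mathbb EV^2$, and let $v_0$ be the value of $v$ when $s=0$, that is, when only $X$ is observed. Jensen's inequality gives $\delta^2\le v_0\le v$.

Feed the same $X$ into two otherwise independent copies of the path. The resulting *twin queues* form a Markov chain with common arrivals at rate $p\rho$, private arrivals at rate $(1-p)\rho$ each, and independent unit-rate servers. They are conditionally i.i.d. given $X$. Hence $v_0$ is the stationary probability that both are empty.

On $[0,1]$ we have $(u-\rho)^2/2\le\varphi(u)\le(u-\rho)^2/\rho$. Also, $u\log u\le0$ gives $C\le sC_0$. Consequently,
$$C\ge\frac s2(v_0-\delta^2),\qquad \frac C{C_0}\le\min\Big\{s,\frac{4sv}\delta\Big\}. \tag{8}$$
The bound $4sv/\delta$ follows from $C\le sv/\rho$ if $\delta\le1/2$, and from $C\le sC_0$ and $v\ge\delta^2$ otherwise.

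We use two estimates proved in the Appendix. For $0\le s\le1/16$, let $\beta=\gamma(p+4s)$ and $\Gamma(N)=1+\int_1^Nr^{1-\beta}dr$. There is an absolute constant $K_1$ such that
$$v\le K_1\big[(\delta^2+sv)\,\Gamma(N)+\delta N^{1-\beta}\big]\quad\text{for all }N\ge1. \tag{9}$$
Moreover,
$$v_0\ge k\delta^\gamma. \tag{10}$$

**Analysis:** (*Upper bound*) Let $s_0=\alpha\min\{1/8,1/(4K_1)\}$. If $s>s_0$, then $C/C_0\le s\le K_ps^{1/\alpha}$, as required.

For $s\le s_0$, take $N=\min\{1/\delta,(s_0/s)^{1/\alpha}\}$, with $N=1/\delta$ if $s=0$. Since $0\le\gamma-\beta\le4s$ and $s\log(s_0/s)\le s_0$, we have $N^{\gamma-\beta}\le e^{4s_0/\alpha}\le2$. It follows that $\Gamma(N)\le2N^\alpha/\alpha$ and $K_1s\Gamma(N)\le1/2$.

We can therefore absorb the term containing $v$ on the right of (9). Using $\delta N\le1$, we get
$$v\le\frac{8K_1}\alpha\,\delta N^{1-\gamma},\qquad\text{and in particular}\qquad v_0\le\frac{8K_1}\alpha\,\delta^\gamma. \tag{11}$$
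Since $1+(\gamma-1)/\alpha=1/\alpha$, (8) and (11) give the upper bound in (7).

(*Lower bound, first term*) By (8) and (10), there is $\delta_0\in(0,1)$, depending only on $p$, such that $C\ge ks\delta^\gamma$ for $\delta\le\delta_0$.

For $\delta>\delta_0$, let $E$ be the event that $X$ has a point in $(-p\delta/2,0]$. By (1), $\lambda\ge p\rho$ and $a\ge p$, so $\mathbb P(E)\ge p^2\rho\delta/4$. Just before the last such point the queue is in equilibrium. Just after it, the queue is busy with probability at least $\rho+p\delta$. A service point occurs between then and time $0$ with probability at most $p\delta/2$. Hence $\mathbb E[U_0\mid E]\ge\rho+p\delta/2$, and Jensen's inequality gives
$$\frac C{sC_0}\ge\frac{p^2\delta\,\varphi(\rho+p\delta/2)}{4\log(1/\rho)} .$$
The right side is positive and continuous for $\rho\in(0,1-\delta_0]$, and tends to $p^3/8$ as $\rho\to0$. Combining the two ranges of $\delta$,
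$$C/C_0\ge k_p\,s\delta^{\gamma-1}. \tag{12}$$

(*Lower bound, second term*) We tell Bob roughly when the queue empties, and then subtract the entropy of what he was told.

Fix an integer $n\ge2$ with $\delta n\le1$, and let $\ell=n^2$. In the stationary system, let $Z_j$ indicate that the queue is empty at some time in $[(j-1)\ell,j\ell]$. Put $b=\mathbb P(Z_0=1)$.

A block starts with at most $2n$ packets with probability $1-\rho^{2n+1}\ge\delta n/2$. Independently, its service points exceed its arrivals by at least $2n$ with probability at least $k$. This follows by comparison with load one and the central limit theorem. Thus
$$b\ge k\delta n. \tag{13}$$

The generator of $Q$ applied to $i^2$ is at most $2$. The strong Markov property at the first empty time in $[-\ell,0]$ therefore gives
$$\mathbb E[Q(0)^2\mid Z_0=1]\le2n^2,\qquad \mathbb P(Q(0)\le2n\mid Z_0=1)\ge\tfrac12. \tag{14}$$

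Let $\tau=\min\{j\ge1:Z_j=1\}$. By comparison with a symmetric walk and the reflection principle, a queue started at $i$ avoids zero for time $t$ with probability at most $Ki/\sqrt t$. With (14), this gives $\mathbb P(\tau>j\mid Z_0=1)\le K/\sqrt j$. Hence $\mathbb E[\log(\tau(\tau+1))\mid Z_0=1]\le K$.

Describe $Z_0,\dots,Z_{h-1}$ by the position of the first one, if any, and by the gap from each one to the next. A gap $\tau$ can be coded with length $\log(\tau(\tau+1))$, so
$$H(Z_0,\dots,Z_{h-1})\le\log(h+1)+Kbh. \tag{15}$$

Now take $T=h\ell$. Let $Y_j$ be the record in the block $(j\ell,(j+1)\ell]$. For $t$ in that block, let $\tilde u_t$ be the probability that $Q(t)>0$ given $Z_0,\dots,Z_j$ and given $X,Y$ on $[0,t]$. Applying (4) block by block,
$$s\,\mathbb E\!\int_0^T\!\big(\varphi(\tilde u_t)-\varphi(u_t)\big)dt=\sum_{j<h}I(Y_j;Z_0,\dots,Z_j\mid X,Y_0,\dots,Y_{j-1})\le H(Z_0,\dots,Z_{h-1}). \tag{16}$$

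We have $\mathbb E\varphi(\tilde u_t)\ge\frac12\big(\mathbb E(1-\tilde u_t)^2-\delta^2\big)$. This second moment can only decrease if we condition on just $Z_j$ and the part $X'$ of $X$ in $(j\ell,t]$. The process $X'$ is independent of $(Z_j,Q(j\ell))$, and the queue is monotone in its initial state. By (14),
$$\mathbb E(1-\tilde u_t)^2\ge\frac b4\,\mathbb E\big[\mathbb P(Q(t)=0\mid X',\,Q(j\ell)=2n)^2\big].$$

The last expectation is the probability that twin queues started at $(2n,2n)$ are both empty at time $t-j\ell$. Let $f(\rho)$ be the expected time they spend at $(0,0)$ during $[0,n^2]$. Appendix D shows that
$$f(\rho)\ge k\alpha n^\alpha. \tag{17}$$

Insert these bounds in (16), divide by $T$, and let $h\to\infty$. By (5) and (15),
$$C\ge\frac b{n^2}\big(k\alpha sn^\alpha-K\big)-\frac{\delta^2}2 .$$
Choose $n=\lceil(K_2/(\alpha s))^{1/\alpha}\rceil$, where the absolute constant $K_2\ge1$ makes the parenthesis at least one. By (13), there is an absolute $k_1\in(0,1]$ with $C\ge k_1\delta/n-\delta^2/2$ whenever $\delta n\le1$. Therefore
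$$\frac C{C_0}\ge\frac{k_1}{2n}\ge\frac{k_1}4\Big(\frac{\alpha s}{K_2}\Big)^{1/\alpha}\qquad\text{if }\delta\le\frac{k_1}n. \tag{18}$$

If instead $\delta>k_1/n$, then $\delta\ge k_ps^{1/\alpha}$, so $s\delta^{\gamma-1}\ge k_ps^{1/\alpha}$ and (12) applies. In both cases $C/C_0\ge k_ps^{1/\alpha}$. Together with (12), this proves (7). For $p=1$ we have $\gamma=3/2$ and $\alpha=1/2$, which gives the last claim. ∎

## V. Scenario 2: Heavy Impairment at Both Ends

The constants in (7) depend on $p$, so that formula does not describe what happens when $p$ and $s$ are both small. An example is a flow with a small share of a congested link whose output is sampled.

**Theorem 3.** *There are absolute constants $k,K>0$ such that every path of Section II satisfies*
$$\frac C{C_0}\le4\delta+Ke^{-k/(p+s)}.$$
*Also, $C/C_0\ge(ps/2)^{K/p}$ whenever $\delta\le(ps/2)^{K/p}$. In particular, for small $p=s$, every limit point of $C/C_0$ as $\rho\to1$ lies between $e^{-O(s^{-1}\log(1/s))}$ and $e^{-\Omega(1/s)}$.*

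**Proof.** The lower bound follows from (18) and $\alpha\ge p/3$.

For the upper bound, we may assume $s\le\min\{1/16,1/(4K_1)\}$, since otherwise $C\le C_0$ suffices for large $K$. Let $k_2=\min\{1/4,1/(4eK_1)\}$ and $N=e^{k_2/(p+s)}$. Since $2-\beta\le4(p+s)$,
$$\Gamma(N)\le1+N^{4(p+s)}\log N\le1+\frac{ek_2}{p+s}.$$
Thus $K_1s\Gamma(N)\le1/2$. Now (9) and $\beta\ge4/3$ give $sv\le\delta^2+2K_1\delta N^{-1/3}$. Substituting in (8) completes the proof. ∎

## VI. Discussion

### A. Source of the two terms

The proof suggests the following informal picture. The first term of (7) is what Bob gains by predicting idle periods from the codeword alone. The second arises because the record also tells him when the queue is short.

A stay of duration $n^2$ at queue lengths of order $n$ yields about $sn^\alpha$ nats, while locating that stay costs a bounded number of nats. The two balance at $n\approx s^{-1/\alpha}$. Such stays occur at rate $\delta/n$, which gives the term $\delta s^{1/\alpha}$ in $C$.

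### B. Comparison with passive analysis

Theorem 1(b) gives Bob all release times. In the stated range of $M$, a separate link on which Alice reports her timings therefore does not increase the exponent. The converse also covers passive flow correlation, in which Alice only reports and never delays.

### C. Scope of the converse

Theorem 1(b) shows that no constant larger than $C$ can appear in the guarantee $m=o(\min\{\sqrt M,e^{RT}\})$, $R<C$. It does not cover $M$ much larger than $m^2e^{\kappa T}$, where Alice can hide atypical flows among naturally atypical ones. It also does not cover schemes that alter non-target flows.

## VII. Future Work

Theorem 3 leaves a logarithmic gap in the exponent, and we have not determined the constants in Theorem 2. It would also be useful to know how much better visible, non-Poisson fingerprints can do at the same packet rate. Drops that depend on the queue length need a different argument, as do drops combined with interference that Bob can separate.

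## VIII. Conclusion

For Poisson flows, exponential servers, and independent losses, we identified the best exponent in the subset fingerprinting guarantee of [1]. We determined its order for each fixed input impairment. In heavy traffic, recording a fraction $s$ of the departures of an otherwise unimpaired queue retains a fraction of order $s^2$ of the exponent. Impairment at the input raises this power, and equal heavy impairment at both ends leaves an exponentially small fraction.

## Appendix

Throughout, $\mu=1$, and $s=0$ is allowed.

### A. A stationarity identity for the filter

For $|z|\le1$, let $G_t(z)$ be the expectation of $z^{Q(t)}$ given $X,Y$ on $(-\infty,t]$. We omit the time index and write
$$G=V+UG^+,$$
where $G^+$ is the posterior generating function conditioned on a busy queue. Set $G^+=0$ if $U=0$.

Projecting Dynkin's formula for $z^{Q(t)}$ onto the observations shows that $G$ has drift
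$$\rho(z-1)G+(z^{-1}-1)(G-V).$$
Between observed points, $G$ is absolutely continuous. At a point of $X$, which has intensity $\lambda$, it jumps by $a(z-1)G$. At a point of $Y$, which has intensity $sU$, it jumps to $G^+/z$. Since $\mathbb E|G|^2$ is constant in time and $a^2\lambda=p\rho$,
$$\begin{aligned}0={}&\big[2\rho\operatorname{Re}(z-1)+p\rho|z-1|^2+2\operatorname{Re}(z^{-1}-1)\big]\mathbb E|G|^2\\&-2\operatorname{Re}\big[(z^{-1}-1)\,\mathbb E(V\bar G)\big]+s\,\mathbb E\big[U|G^+/z-G|^2\big].\end{aligned} \tag{19}$$

For $\xi=\operatorname{Re}w\ge0$, put
$$z=\frac{w-1}{w+1},\qquad \eta=\frac z{1-z}=\frac{w-1}2,\qquad g=(1-z)G,\qquad \Phi(w)=(w-1)\,\mathbb E[VG].$$
Then $G=(1+\eta)g$, $|1+\eta|^2=|\eta|^2+\xi$, and $G^+-G=-V(1-G^+)$. Multiplying (19) by $|\eta|^2$ gives
$$\operatorname{Re}\Phi(w)=\Psi(w)\,\mathbb E|g|^2+s\,\mathbb E\big[U\,|G-(1+\eta)V(1-G^+)|^2\big], \tag{20}$$
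where
$$\Psi(w)=\xi(\xi-1)-(2-p)|\eta|^2+\delta(\xi+1-p)|\eta|^2 .$$

The queue length is geometric, and $|\mathbb Ez^Q|^2\le\mathbb E|G|^2\le\mathbb E|z|^{2Q}$. Hence
$$\frac{\delta^2}{|1+\delta\eta|^2}\le\mathbb E|g|^2\le\frac\delta{\xi+\delta|\eta|^2}. \tag{21}$$

The function $\Phi$ is analytic in the right half-plane and continuous on its closure. It satisfies $\Phi(\bar w)=\overline{\Phi(w)}$ and $|\Phi(w)|\le\delta|w-1|$.

Let $w_0\ge0$, $0<\theta<\pi/2$, and $\sigma=\pi/(2\theta)$. The map $w\mapsto(w-w_0)^\sigma$ sends the sector with vertex $w_0$ and half-angle $\theta$ onto a half-plane, in which $\operatorname{Re}\Phi$ grows sublinearly. Poisson's formula therefore gives, for $x>0$,
$$\Phi(w_0+x)=\frac2\pi\int_0^\infty\operatorname{Re}\Phi(w_0+re^{i\theta})\,\frac{\sigma x^\sigma r^{\sigma-1}}{x^{2\sigma}+r^{2\sigma}}\,dr. \tag{22}$$
If $4\cos^2\theta=2-c$, then $\sigma=\gamma(c)$.

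### B. Proof of (9)

Since $|1-G^+|\le2$ and $U\le1$, (20) implies
$$\operatorname{Re}\Phi\le\big(\Psi+2s|1+\eta|^2\big)\mathbb E|g|^2+8s|1+\eta|^2v .$$

Let $c=p+4s\le5/4$, and consider the ray $w=re^{i\theta}$ with $4\cos^2\theta=2-c$. On this ray, $\xi\ge2r/5$ and
$$(2-c)|\eta|^2=\xi^2-\Big(1-\frac c2\Big)\xi+\frac{2-c}4 .$$
Using $2-p-2s\ge2-c$ and $2s\le c/2$, we obtain
$$\Psi+2s|1+\eta|^2\le\Big(2s-\frac c2\Big)\xi-\frac{2-c}4+\delta(\xi+1)|\eta|^2\le\delta(\xi+1)|\eta|^2 .$$
By (21), $\mathbb E|g|^2\le\delta/\xi$. Therefore
$$\operatorname{Re}\Phi(re^{i\theta})\le K\big(\delta^2(1+1/r)+sv\big)(1+r)^2. \tag{23}$$

Apply (22) with $w_0=0$, $x=2$, and $\sigma=\beta\in[4/3,2]$. The left side is $\mathbb E[VG(1/3)]\ge v$. The kernel is at most $K\min\{r^{\beta-1},r^{-\beta-1}\}$. By (23), the range $r\le N$ contributes at most $K(\delta^2+sv)\Gamma(N)$. Since $|\Phi|\le\delta(1+r)$, the range $r>N$ contributes at most $K\delta N^{1-\beta}$. ∎

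### C. Proof of (10)

Set $s=0$, and consider the ray $w=1+re^{i\theta}$ with $4\cos^2\theta=2-p$. Here $\cos\theta\ge1/2$, $|\eta|=r/2$, and
$$\Psi=r\cos\theta+\delta(2-p+r\cos\theta)\frac{r^2}4\ge\frac{\delta r^3}8 .$$
By (20), $\operatorname{Re}\Phi\ge0$ on the ray. For $r\ge2/\delta$, (21) gives $\mathbb E|g|^2\ge r^{-2}$, so $\operatorname{Re}\Phi\ge1/4$. Applying (22) with $w_0=1$ and $x=2/3$ yields
$$\Phi(5/3)\ge\frac1{2\pi}\arctan\big((\delta/3)^\gamma\big)\ge k\delta^\gamma .$$

Let $\nu$ be the stationary law of the twin queues. Their conditional independence gives $\Phi(5/3)=\frac23\sum_j\nu(0,j)4^{-j}$. The state $(0,j)$ is left at rate at most $3$ and is entered from $(0,j+1)$ at rate $1$. Thus $\nu(0,j)\le3^jv_0$, and $\Phi(5/3)\le8v_0/3$. ∎

### D. Proof of (17)

Keep $p$ and $n$ fixed, and regard $f$ as a function of the load on $(0,1]$. It is decreasing, so it suffices to bound $f(1)$. Put $\rho_1=1-1/n$.

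*An upper bound at load $\rho_1^2$.* In equilibrium, both queues are at most $2n$ with probability at least $1-2e^{-4}>1/2$. By monotonicity in the initial state, $f(\rho_1^2)\le2n^2v_0$, with $v_0$ evaluated at this load. Since $1-\rho_1^2\le2/n$, (11) gives
$$f(\rho_1^2)\le Kn^\alpha/\alpha .$$

*A lower bound at load $\rho_1$.* Let $A_i$ and $S_i$ count the arrivals and service points of queue $i$. Let $Q_i^0$ be the queue driven by the same points but started empty. Then
$$Q_i(t)=\max\{Q_i^0(t),\ 2n+A_i(t)-S_i(t)\}.$$
Both queues are empty at time $t$ exactly when three events occur: $Q_1^0(t)=Q_2^0(t)=0$, $S_1(t)-A_1(t)\ge2n$, and $S_2(t)-A_2(t)\ge2n$.

By monotonicity and (10), the first event has probability at least $kn^{-\gamma}$. For $t\in[n^2/2,n^2]$, each of the others has probability at least $k$, as in the proof of (13).

All three events are increasing in the service points and decreasing in the arrivals. The Harris inequality for Poisson processes [12, Theorem 20.4] states that such events are positively correlated. Integrating over $t$ gives
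$$f(\rho_1)\ge kn^\alpha .$$

*Extrapolation to load one.* The number of arrival events in $[0,n^2]$, common or private, is Poisson with mean $(2-p)\rho n^2$. Given that number, the law of the twin queues does not depend on $\rho$. Hence $F(\rho)=e^{(2-p)\rho n^2}f(\rho)$ is a power series with nonnegative coefficients.

The Cauchy–Schwarz inequality gives $F(\rho_1)^2\le F(1)F(\rho_1^2)$. Since $n^2(1-\rho_1)^2=1$, we conclude that
$$f(1)\ge e^{-2}\,\frac{f(\rho_1)^2}{f(\rho_1^2)}\ge k\alpha n^\alpha. \qquad ∎$$
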